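# The Implicit Bias of Adam at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis describes Adam with step size $h$ for about $1/h$ steps. The motion among the minimizers of the loss takes $1/h^2$ steps, and on this scale the available theorems need gradient noise of order one. We determine this motion for every noise level between order one and an arbitrary power of $h$, assuming that the noise covariance at the minimizers is proportional to the Hessian, as it is for label noise. Adam's preconditioner solves an interior-point approximation of the max-cut semidefinite program of the Hessian, with the noise level as the barrier parameter. For small batches Adam penalizes the sum of the square roots of the Hessian diagonal. For large batches it trains at the edge of stability and penalizes a quantity within a factor $\pi/2$ of the $\ell_\infty$-sharpness. In between, RMSProp has an explicit log-determinant regularizer, but Adam in general has none: for every positive momentum, the limiting motion can circle a set of minimizers forever.

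## 1. Introduction

An overparameterized loss has many minimizers, and the optimizer chooses among them. One would like to describe this choice by an implicit regularizer. Barrett and Dherin (2021) found one for gradient descent (GD) by backward error analysis. Cattaneo, Klusowski and Shigida (2024) carried out this analysis for Adam. For the usual hyperparameters, their correction term opposes the decrease of a proxy for $\ell_\infty$-sharpness. Their approximation holds for $O(1/h)$ steps, and its constant diverges as the stability parameter $\varepsilon$ tends to zero. They name small $\varepsilon$, the edge of stability, mini-batch effects and long training near interpolation as issues that remain to be understood.

Two pictures of the long-run behavior have since appeared. When the label noise has size of order one, Li, Wen and Lyu (2025) and Zhang et al. (2026) prove that Adam drifts along the minimizers and reduces $\sum_j\sqrt{H_{jj}}$, where $H$ is the Hessian. In that regime the effective step size tends to zero. Without noise, Cohen et al. (2025) argue heuristically that RMSProp oscillates at its stability threshold and follows a "central flow", in which the stationary preconditioner solves a semidefinite program. They ask for a stochastic analogue.

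We show that these pictures are the two ends of one family, and we identify the whole family. The crossover occurs at batch size $B\asymp h^{-2}$. Our contributions are as follows.

- In Theorem 3.1, we prove that Adam follows an explicit flow on the manifold of minimizers for $T/h^2$ steps. The theorem covers every batch size from $1$ to any power of $1/h$, every momentum $\beta\in[0,1)$, and $\varepsilon=0$. It needs no eigenvalue gap, and boundedness of the iterates is proved rather than assumed.
- In Theorem 3.2, we determine exactly when this flow has an implicit regularizer for every loss. It does for RMSProp at all batch sizes, and for Adam at small and at large batch sizes. One variational formula gives the regularizer in all these cases. In every remaining case there is a least-squares problem on which the flow is periodic.

### 1.1 Related Work

**Backward error analysis.** Cattaneo and Shigida (2026) add mini-batch noise to the correction terms for Adam and predict that the effects of the momentum parameters reverse with the batch size. Like Cattaneo et al. (2024), they fix these parameters and consider $O(1/h)$ steps. Our results concern a later stage of training and do not contradict theirs.

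**Motion along a manifold of minimizers.** SGD with label noise reduces $\operatorname{tr}H$ (Blanc et al., 2020; Li, Wang and Arora, 2022). Damian, Ma and Lee (2021) found a log-determinant regularizer for it at finite step size. Ours contains a preconditioned version of theirs, minimized over the preconditioner. The closest theorems on Adam are those of Li et al. (2025) for $1-\rho\asymp h^2$ and Zhang et al. (2026) for $1-\rho\asymp h^\gamma$, $1\le\gamma<2$. They allow general noise covariances but keep the noise level fixed. Our case $\sigma=1$ is essentially their label-noise result. Zhang et al. also find an extra drift caused by third moments when $\gamma=1$. The circulation in Theorem 3.2 has a different cause and occurs with symmetric noise.

**The edge of stability.** Cohen et al. (2022) observed that the preconditioned sharpness of full-batch Adam settles at its stability threshold. The link with the max-cut program was found, heuristically and for deterministic RMSProp, by Cohen et al. (2025). Berthier (2026) gives a formal perturbative derivation of the central flow of GD, and Regis and Chewi (2026) propose another continuous model for Adam. Arora, Li and Panigrahi (2022) prove a sharpness-reduction flow for normalized GD under an eigenvalue gap. We know of no earlier limit theorem for Adam that covers the passage from the noise-dominated regime to the edge of stability.

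### 1.2 Notation

We write $|\cdot|$ for the Euclidean and operator norms and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. The matrix $\operatorname{Diag}A$ is the diagonal part of $A$, and $\operatorname{Diag}(v)$ has the vector $v$ on its diagonal. The vector $\nabla^3E[\Sigma]$ has components $\sum_{j,k}\nabla_{ijk}E\,\Sigma_{jk}$. The letter $P$ always denotes a positive diagonal matrix.

**Definition 1.1.** Let $E_n:\mathbb R^p\to\mathbb R$ be the $n$th mini-batch loss. For $\beta\in[0,1)$, $\rho\in(0,1)$ and $\varepsilon\ge0$, *Adam* (Kingma and Ba, 2015) is the componentwise recursion
$$
\begin{aligned}
m^{(n+1)}&=\beta m^{(n)}+(1-\beta)\nabla E_n(\theta^{(n)}),\\
\nu^{(n+1)}&=\rho\nu^{(n)}+(1-\rho)\bigl(\nabla E_n(\theta^{(n)})\bigr)^2,\\
\theta^{(n+1)}&=\theta^{(n)}-h\,m^{(n+1)}\big/\sqrt{\nu^{(n+1)}+\varepsilon}.
\end{aligned}
$$
*RMSProp* is the case $\beta=0$. We put $\kappa=(1+\beta)/(1-\beta)$.

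Step $0$ stands for a moment late in training. As in Li et al. (2025), the bias-correction factors are therefore omitted.

## 2. Implicit Bias at Every Batch Size: an Informal Summary

Let $\Gamma$ be the manifold of minimizers of the loss $E$, and let $H=\nabla^2E$ on $\Gamma$. Suppose the gradient noise on $\Gamma$ has covariance $\sigma^2H$. For unit label noise, $\sigma=B^{-1/2}$. Adam's denominator will have size $\omega=h+\sigma$, and the limit depends on
$$
a=\lim\frac h\omega\in[0,1],\qquad s=1-a,\qquad e=\lim\frac{\varepsilon}{\omega^2}\in[0,\infty).\tag{1}
$$

Write the denominator as $\omega P$, and the covariance of the iterates around $\Gamma$ as $h\omega\Sigma$, up to a tangential term that has no effect. We show that they settle at a solution of
$$
\begin{gathered}
Z:=2\kappa P-aH\succeq0,\qquad\Sigma\succeq0,\qquad Z\Sigma=\kappa s^2I,\\
P^2=eI+\operatorname{Diag}(aH\Sigma H+s^2H).
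\end{gathered}\tag{2}
$$
The condition $Z\succeq0$ is linear stability. The equation $Z\Sigma=\kappa s^2I$ is the perturbed complementarity condition of an interior-point method.

Let $\Pi(\zeta)$ be the orthogonal projection onto $T_\zeta\Gamma$, and let $G(\zeta,P)$ be the pseudoinverse of $\Pi P\Pi$. Thus $G\nabla f$ is the gradient of $f$ on $\Gamma$ in the metric $P$. In the time $t=nh^2$, Adam follows
$$
\dot\zeta=-\tfrac12\,G(\zeta,P)\,\nabla^3E(\zeta)[\Sigma],\qquad(P,\Sigma)\text{ solves (2) for }H(\zeta).\tag{3}
$$

The system (2) is the optimality condition of a convex problem. For $a<1$ put
$$
\Psi(P,H)=\operatorname{tr}P+e\operatorname{tr}P^{-1}+s^2\operatorname{tr}\varphi(P^{-1}H),\qquad
\varphi(\lambda)=\int_0^\lambda\Bigl(1+\frac{a\kappa u}{2\kappa-au}\Bigr)du,
$$
with $\Psi=+\infty$ unless $Z\succ0$. For $a=1$ put $\Psi=\operatorname{tr}P+e\operatorname{tr}P^{-1}$ if $Z\succeq0$, and $\Psi=+\infty$ otherwise. Define
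$$
R(H)=\min_P\Psi(P,H).\tag{4}
$$
The minimizer $P^*(H)$ is unique, and it is the matrix $P$ in (2) (Lemma B.1). Table 1 lists the outcomes for $e=0$.

**Table 1.** What Adam penalizes on the manifold of minimizers.

| Batch size | Momentum | Implicit regularizer |
|---|---|---|
| $B\ll h^{-2}$ ($a=0$) | any | $R=2\sum_j\sqrt{H_{jj}}$ |
| $B\asymp h^{-2}$ ($0<a<1$) | $\beta=0$ | $R=\min_P\{\operatorname{tr}P-\frac{2s^2}a\log\det(I-\frac a2P^{-1}H)\}$ |
| $B\asymp h^{-2}$ ($0<a<1$) | $\beta>0$ | none in general |
| $B\gg h^{-2}$ ($a=1$) | any | $R=\frac1{2\kappa}\max\{\langle H,X\rangle:X\succeq0,\ X_{jj}=1\}$ |

The last maximum is the max-cut relaxation of Goemans and Williamson (1995). For $H\succeq0$, the theorem of Nesterov (1998) gives
$$
\frac2\pi\cdot2\kappa R(H)\le\max_{\|d\|_\infty\le1}d^\top Hd\le2\kappa R(H).
$$
The middle term is the $\ell_\infty$-sharpness of a minimizer, to leading order in the radius and up to normalization. So in the long run large-batch Adam *penalizes* a constant-factor relaxation of $\ell_\infty$-sharpness, even though $\rho>\beta$.

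The batch size changes which Hessians are preferred. For example, the first row ranks $\operatorname{Diag}(1,9)$ as flatter than $\operatorname{Diag}(9/2,9/2)$, and the last row ranks them the other way.

## 3. Main Result: the Limiting Flow and Its Regularizer

We make two assumptions.

**Assumption 1.** The loss $E$ is smooth and nonnegative on an open set $U\subset\mathbb R^p$. Its zero set $\Gamma$ is an embedded submanifold. For every $\zeta\in\Gamma$, we have $\ker H(\zeta)=T_\zeta\Gamma$ and $H_{jj}(\zeta)>0$ for all $j$.

**Assumption 2.** $E_n=E+\sigma N_n$, where the $N_n$ are i.i.d. random $C^2$ functions whose law may depend on $h$. With $\|N\|=\sup_U(|\nabla N|+|\nabla^2N|)$ and a fixed constant $C_0$,
$$
\mathbb E\nabla N_n=0\text{ on }U,\qquad\mathbb E[\nabla N_n\nabla N_n^\top]=H\text{ on }\Gamma,\qquad\mathbb E\exp(\|N_n\|^2/C_0^2)\le2.
$$

For example, fit a smooth model by least squares on a bounded set $U$, sample $B$ data points with replacement, and add fresh random signs to their labels. Then Assumption 2 holds with $\sigma=B^{-1/2}$. The tail bound is Hoeffding's inequality in the finite-dimensional span of the per-sample losses. By the information identity, the assumption also holds for online maximum-likelihood training of a smooth, positive, well-specified model on a finite sample space.

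A *solution* of (3) is an absolutely continuous curve in $\Gamma$ that satisfies (3) almost everywhere. For $a<1$, (3) is a smooth ODE and its solution is unique. For $a=1$, the matrix $\Sigma$ need not be unique, and (3) is a differential inclusion.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. Fix $\beta\in[0,1)$, $\gamma\in(1,2)$, $k_0>0$, $T>0$ and $\zeta^0\in\Gamma$. Let $h\to0$ along a sequence for which the limits (1) exist and*
$$
1-\rho=h^\gamma,\qquad h^{k_0}\le\sigma\le1.
$$
*Suppose the deterministic initial state satisfies*
$$
|\theta^{(0)}-\zeta^0|=O(\sqrt{h\omega}),\quad|m^{(0)}|=O(\omega),\quad
\omega^{-1}\operatorname{Diag}\bigl(\sqrt{\nu^{(0)}+\varepsilon}\bigr)\to P^0,\quad2\kappa P^0\succ aH(\zeta^0).
$$
*Suppose also that all solutions of (3) from $\zeta^0$, on subintervals of $[0,T]$, stay in a compact set $K_0\subset\Gamma$. Then*
$$
\inf_\zeta\ \max_{0\le n\le T/h^2}\bigl|\theta^{(n)}-\zeta(nh^2)\bigr|\longrightarrow0\quad\text{in probability},
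$$
*where the infimum is over the solutions of (3) on $[0,T]$ with $\zeta(0)=\zeta^0$.*

The last hypothesis concerns only the limiting flow, and it is automatic when $\Gamma$ is compact. The proof also shows that the rescaled denominator tracks $P^*(H)$ after a transient of $o(h^{-2})$ steps.

**Theorem 3.2.** *Fix $\beta\in[0,1)$, $a\in[0,1]$ and $e\ge0$.*

1. *If $\beta=0$ or $a=0$, then (3) is the gradient flow of $\frac14R(H(\zeta))$ in the metric $P^*$. If $a=1$, it is the subgradient flow of $\frac1{4\kappa}R(H(\zeta))$. More precisely, for $a=1$ every solution of (2) gives a subgradient $2\kappa\Sigma$ of $R$, and along every solution of (3)*
$$
\tfrac d{dt}R(H(\zeta))=-4\kappa\,\dot\zeta^\top P^*\dot\zeta\quad\text{almost everywhere}.
$$
2. *If $\beta>0$ and $0<a<1$, there is a least-squares problem with label noise in $\mathbb R^6$, satisfying Assumptions 1 and 2, for which $\Gamma$ is a circle and the right side of (3) vanishes nowhere. The flow is then periodic, and every function on $\Gamma$ that is nonincreasing along it is constant.*

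**Remark 3.3.** For $a<1$, the dichotomy comes from the identity
$$
2\kappa\Sigma=\nabla R(H)+(\kappa-1)s^2P^*(H)^{-1}.\tag{5}
$$
The last term vanishes without momentum, and it vanishes as $s\to0$. It is itself a gradient when $a=0$, and it is not a gradient in the other cases.

*Derivation sketch.* The proofs are in the appendix. Freeze $P$ and $H$, and consider an eigenvalue $\lambda>0$ of $P^{-1}H$. The corresponding mode is a noisy heavy-ball recursion, with stationary variance $\kappa s^2/(2\kappa-a\lambda)$ in our units. This gives $Z\Sigma=\kappa s^2I$. Stationarity of $\nu$ gives the second line of (2). The cubic Taylor term of $E$ then produces the tangential force in (3).

The difficulty is that for $a>0$ the frozen recursion may be unstable, so that it has no stationary law. We show that noise prevents the threshold from being exceeded by more than a power of $h$, and that this limits the size of loss spikes. We then average over intervals of equal oscillation energy, instead of equal length. On these intervals a homogeneous form of $Z\Sigma=\kappa s^2I$ holds, even during a spike. It implies that a relative entropy between $P^*$ and $P$ decreases. Finally, a normal form shows that the fluctuations of $P$ cause no net motion along $\Gamma$.

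## 4. Illustration: One Equation and the Bilinear Model

Let $E=\frac12f^2$, where no partial derivative of $f$ vanishes on $\Gamma$, and let $e=0$. Then $H=\nabla f\nabla f^\top$. Put $\lambda=\nabla f^\top P^{-1}\nabla f$. The system (2) gives $\Sigma\nabla f=\chi P^{-1}\nabla f$ and $P=c\operatorname{Diag}(|\nabla_jf|)$, where
$$
(2\kappa-a\lambda)\chi=\kappa s^2,\qquad c^2=a\chi\lambda+s^2.
$$
Hence (3) becomes
$$
\dot\zeta=-\varkappa\,G\bigl(\zeta,\operatorname{Diag}(|\nabla_jf|)\bigr)\nabla\|\nabla f\|_1,\qquad
\varkappa=\frac\kappa{2\kappa+(\kappa-1)a\lambda}\in\Bigl[\frac1{2\kappa},\frac12\Bigr].
$$
With one equation, Adam therefore reduces $\|\nabla f\|_1$ at every batch size.

The model studied by Cattaneo et al. (2024) has $f=2\theta_1\theta_2-3/2$. On the positive branch of the hyperbola the flow is
$$
\tfrac d{dt}(\theta_1-\theta_2)=-\tfrac43\varkappa\,(\theta_1-\theta_2).
$$
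Any imbalance left by the first $O(1/h)$ steps decays exponentially on the time scale $1/h^2$. For RMSProp the rate does not depend on the batch size. For $\beta=0.9$ it is $19$ times smaller at large batches than at small ones.

## 5. Limitations and Future Directions

Theorem 3.1 starts near $\Gamma$ with a stable preconditioner of the right order of magnitude, and it does not describe how Adam gets there. It is a limit theorem in fixed dimension, without a rate. It requires $1-\rho=h^\gamma$ with $1<\gamma<2$, so it does not cover fixed $\rho$. The results of Li et al. (2025) and Zhang et al. (2026) show that the limit changes at both ends of this range.

Some noise is necessary: if $\sigma=0$, an iterate on $\Gamma$ with zero momentum never moves. We have not proved that solutions of (3) are unique when $a=1$. The variational formula uses the identity between the noise covariance and the Hessian, and the crossover for other covariances remains open. We report no experiments and make no claim about test error.

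## A. Overview

Appendix B studies the system (2) and proves Theorem 3.2. Appendix C rescales the algorithm and introduces a stopping time. Appendix D controls the dynamics at the stability threshold. Appendix E removes the motion caused by changes of the preconditioner. Appendix F carries out the averaging and proves Theorem 3.1.

The constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on all fixed data of Theorem 3.1, including $a$. They do not depend on $h$ or on the step number. We always take $h$ small enough. Every $o(\cdot)$ is uniform in the step numbers and over the good event defined in Appendix C.

## B. The Stationarity System

In this section $H\succeq0$ has positive diagonal.

**Lemma B.1.** *$\Psi(\cdot,H)$ has a unique minimizer $P^*(H)$, and $P^*$ and $R$ are continuous. The solutions of (2) are the pairs $(P^*(H),\Sigma)$ with $\Sigma$ in a nonempty compact convex set $\mathcal S(H)$. The map $\mathcal S$ is locally bounded and has a closed graph. If $a<1$, then $\Sigma$ is unique, $P^*$, $\Sigma$ and $R$ are smooth, and (5) holds.*

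*Proof.* Let $a<1$. The function $\varphi(\lambda)-\lambda$ is convex and nondecreasing for $\lambda\ge0$, and $P\mapsto H^{1/2}P^{-1}H^{1/2}$ is operator convex. So $\Psi$ is the sum of a convex function of $P$ and $s^2\sum_jH_{jj}/P_{jj}$, and its Hessian in $P$ is positive definite. It tends to $+\infty$ at infinity and at the boundary of its domain. Thus the minimizer exists, is unique, and is smooth in $H$ by the implicit function theorem. With $\Sigma=\kappa s^2Z^{-1}$, differentiation gives
$$
\nabla_P\Psi=I-P^{-2}\bigl(eI+\operatorname{Diag}(aH\Sigma H+s^2H)\bigr),\tag{6}
$$
so (2) is the optimality condition. Since $\varphi'(\lambda)=2\kappa^2/(2\kappa-a\lambda)-(\kappa-1)$, we also have $\nabla_H\Psi=2\kappa\Sigma-(\kappa-1)s^2P^{-1}$. This proves (5).

Let $a=1$. The problem is convex and strictly feasible. Its sublevel sets are compact because $2\kappa P_{jj}\ge H_{jj}$. With the multiplier written as $2\kappa\Sigma$, its optimality conditions are
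$$
Z\succeq0,\qquad\Sigma\succeq0,\qquad Z\Sigma=0,\qquad I-eP^{-2}=4\kappa^2\operatorname{Diag}\Sigma.\tag{7}
$$
They are equivalent to (2), because $Z\Sigma=0$ implies $H\Sigma H=4\kappa^2P\Sigma P$.

If $e>0$, the minimizer is unique by strict convexity. If $e=0$, fix one multiplier. It satisfies (7) with every minimizer. Then $\Sigma_{jj}>0$, and $2\kappa P_{jj}\Sigma_{jj}=(H\Sigma)_{jj}$ determines $P$. Finally, $P^*$, $(P^*)^{-1}$ and $\Sigma$ are locally bounded, and (7) is a closed condition. This gives the remaining claims. ∎

The next lemma allows a weight $t\ge0$. The value $t=0$ will describe a loss spike.

**Lemma B.2.** *Suppose $Z=2\kappa P-aH\succeq0$, $\Sigma\succeq0$ and $Z\Sigma=\kappa s^2tI$. Put*
$$
\Upsilon=tI-P^{-2}\bigl(teI+\operatorname{Diag}(aH\Sigma H+ts^2H)\bigr).
$$
*Then $\langle\Upsilon,P-P^*\rangle\ge t\min\{1,\Psi(P,H)-R(H)\}$.*

*Proof.* If $st>0$, then $\Upsilon=t\nabla_P\Psi$ by (6), and convexity applies. Otherwise $Z\Sigma=0$. If $a=0$, this forces $t=0$ and $\Sigma=0$. If $a>0$, then
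$$
\Upsilon=t(I-eP^{-2})-\frac{4\kappa^2}a\operatorname{Diag}\Sigma.
$$
The second term contributes $(2\kappa/a)\langle\Sigma,2\kappa P^*-aH\rangle\ge0$. The first term vanishes unless $s=0$, and in that case convexity of $\operatorname{tr}P+e\operatorname{tr}P^{-1}$ gives the bound. ∎

### B.1 Proof of Theorem 3.2

*Part 1.* If $\beta=0$ and $a<1$, then (5) reads $\nabla R=2\Sigma$. If $a=0$, then $\Sigma=\frac12P^{-1}$, and again $\nabla R=2\Sigma$. The chain rule gives the claim in both cases.

Let $a=1$, let $(P,\Sigma)$ solve (7), and let $P'=P^*(H')$. By convexity and (7),
$$
R(H')\ge R(H)+4\kappa^2\langle\Sigma,P'-P\rangle\ge R(H)+2\kappa\langle\Sigma,H'-H\rangle.
$$
So $2\kappa\Sigma$ is a subgradient and $R$ is locally Lipschitz. Apply this inequality on both sides of a time at which $\zeta$ and $R(H(\zeta))$ are differentiable. It gives
$$
\tfrac d{dt}R(H(\zeta))=2\kappa\,\nabla^3E[\Sigma]\cdot\dot\zeta=-4\kappa\,\dot\zeta^\top P\dot\zeta.
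$$
When $e=0$, the matrix $X=4\kappa^2\Sigma$ has unit diagonal and attains the bound $\langle H,X\rangle\le2\kappa\operatorname{tr}P$. This is the last row of Table 1. The other two formulas there follow by evaluating $\varphi$.

*Part 2.* Consider the one-form $\Theta=\langle\Sigma(H),dH\rangle$. By uniqueness in (2), it is additive over diagonal blocks of $H$. We use three blocks.

The first block is $H_2=\begin{pmatrix}u&v\\v&u\end{pmatrix}$ with $0<v<u$. By symmetry $P^*=\varpi I$, where
$$
\varpi^2=e+s^2u+\frac{a\kappa s^2}2\sum_\pm\frac{(u\pm v)^2}{2\kappa\varpi-a(u\pm v)}.
$$
The right side decreases in $\varpi$. Its $v$-derivative is positive, because $as>0$ and $\lambda\mapsto\lambda^2/(2\kappa\varpi-a\lambda)$ is strictly convex. Hence $\partial_v\varpi>0$. By (5),
$$
2\kappa\Theta=dR+2(\kappa-1)s^2\,du/\varpi.
$$
Since $\kappa>1$, the form $d\Theta$ vanishes nowhere. By Green's theorem there is a smooth loop $H_2(\phi)$, $\phi\in\mathbb R/2\pi\mathbb Z$, along which $\Theta$ has nonzero integral.

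For the second block, let $\mathcal C$ be the unit circle in the plane $y_1+y_2+y_3=0$ of $\mathbb R^3$, with angle $\phi$ and unit tangent $\mathbf t(\phi)$. Put $H_3=I-\mathbf t\mathbf t^\top$. Its diagonal entries are at least $1/3$. Write $j(\phi)\,d\phi$ for $\Theta$ along $H_3\oplus H_2$. After reversing the loop $H_2$ if necessary, the mean $\bar j$ of $j$ is nonzero.

The third block is a scalar $k>1$. Here $\Sigma(k)>0$, $ak^2\Sigma=P^2-e-s^2k$ and $P\ge ak/(2\kappa)$, so $\liminf_{k\to\infty}\Sigma(k)>0$. Thus $k\mapsto\int_1^k\Sigma$ is a diffeomorphism onto $(0,\infty)$. For a large constant $C$, define a smooth periodic function $k(\phi)$ by
$$
\int_1^{k(\phi)}\Sigma(k')\,dk'=C+\int_0^\phi\bigl(\bar j-j(\phi')\bigr)\,d\phi'.
$$
Along $H_3\oplus H_2\oplus k$ we then have $\Theta=\bar j\,d\phi$.

On a small tubular neighborhood of $\Gamma=\mathcal C\times\{0\}\subset\mathbb R^3\times\mathbb R^3$, set
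$$
E(y,w)=\tfrac12\operatorname{dist}(y,\mathcal C)^2+\tfrac12w^\top(H_2\oplus k)(\phi(y))\,w.
$$
This equals $\frac12\sum_{i=1}^5f_i^2$, where the $f_i$ are the two normal coordinates of $y$ and the three components of $(H_2\oplus k)^{1/2}w$. Label noise $N=\sum_i\chi_if_i$, with independent random signs $\chi_i$, satisfies Assumption 2. The Hessian on $\Gamma$ is $H_3\oplus H_2\oplus k$, so (3) reads
$$
\dot\phi=-\frac{\bar j}{2\,\mathbf t^\top P^*(H_3)\,\mathbf t}\ne0.\qquad∎
$$

## C. Rescaling and First Estimates

### C.1 Notation

Put
$$
\delta=1-\rho,\quad\alpha=\sqrt{h/\omega},\quad r=\sqrt{h\omega}=h/\alpha,\quad s_h=\sigma/\omega,\quad e_h=\varepsilon/\omega^2,\quad b=\frac\beta{1-\beta}.
$$
Then $\kappa=1+2b$, $\alpha^2\to a$, $\alpha^2\ge h/2$ and $h\le r\le\sqrt{2h}$. If $a>0$, then $\alpha\asymp1$, $r\asymp h$ and $\sigma\lesssim h$. Define
$$
\theta_n=\theta^{(n)},\quad m_n=\frac{m^{(n)}}\omega,\quad P_n=\frac{\operatorname{Diag}(\sqrt{\nu^{(n)}+\varepsilon})}\omega,\quad q_n=\frac{\nabla E(\theta_n)}r,\quad\xi_n=\nabla N_n(\theta_n).
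$$
With $g_n=\alpha q_n+s_h\xi_n$, the algorithm is
$$
\begin{gathered}
m_{n+1}=\beta m_n+(1-\beta)g_n,\qquad\theta_{n+1}=\theta_n-hP_{n+1}^{-1}m_{n+1},\\
P_{n+1}^2=\rho P_n^2+\delta\bigl(\operatorname{Diag}(g_n)^2+e_hI\bigr).
\end{gathered}\tag{8}
$$
We write $\Delta P_n=P_{n+1}-P_n$, $z_n=(q_n,m_n)$ and $\ell_n=1+|z_n|+\|N_n\|$. The *energy* of an interval $\mathcal I$ of steps is $S(\mathcal I)=\sum_{n\in\mathcal I}\ell_n^2$.

Let $K$ be a compact neighborhood of $K_0$ in $\Gamma$. With $P^*=P^*(H(\zeta))$, define the relative entropy
$$
V(P,\zeta)=\operatorname{tr}\bigl(P-P^*-P^*\log(P(P^*)^{-1})\bigr).
$$
Let $\mathcal P$ be the compact set of all $P$ such that $V(P,\zeta)\le V(P^0,\zeta^0)+2$ for some $\zeta\in K$.

For $w$ near $K$ and $P$ near $\mathcal P$, let $\pi(w,P)$ be the point of $\Gamma$ nearest to $w$ in the metric $P$. This map is smooth, and locally $\pi(w,P)=\zeta$ if and only if $\Pi(\zeta)P(w-\zeta)=0$. On $\Gamma$ we have $D_w\pi=GP$. We project the usual extrapolated iterate of a momentum method:
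$$
w_n=\theta_n-hbP_n^{-1}m_n,\qquad\zeta_n=\pi(w_n,P_n),\qquad x_n=\frac{\theta_n-\zeta_n}r,\qquad Y_n=\frac{\nabla E(w_n)}r.
$$
The symbols $H_n,\Pi_n,G_n,V_n$ denote values at $(\zeta_n,P_n)$.

Set $\Lambda=\log(1/h)$ and $\eta=\min\{\gamma-1,2-\gamma\}/40$. Let $\bar\ell=\Lambda^3$ if $a=0$, and $\bar\ell=(h^\eta/\delta)^{1/2}$ if $a>0$. In both cases
$$
\delta\bar\ell^2/\alpha^2\lesssim h^\eta,\qquad r\bar\ell\Lambda^2+h^2/\delta\le h^{19\eta},\qquad\delta\le h^{1+40\eta}.\tag{9}
$$
Let $\tau$ be the first $n$ at which one of the following happens:
$$
P_n\notin\mathcal P,\qquad\zeta_n\notin K,\qquad|z_n|>\bar\ell,\qquad\|N_{n-1}\|>\Lambda,\qquad n\ge T/h^2.
$$

### C.2 The Good Event

Let $\mathcal F_n$ be generated by $N_0,\dots,N_{n-1}$. With probability $1-o(1)$, the following hold for all steps $n$ and all intervals $\mathcal I$ in $[0,T/h^2+1]$:
$$
\|N_n\|\le\Lambda,\qquad\sum_{n\in\mathcal I}\|N_n\|^2\le C|\mathcal I|+\Lambda^2,\qquad\Bigl|\sum_{n\in\mathcal I}d_n1_{n<\tau}\Bigr|\le c_h\Lambda^2\sqrt{|\mathcal I|}.\tag{10}
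$$
Here $(d_n)$ is any of the finitely many martingale difference sequences used below, and $c_h$ is a deterministic number with $|d_n|\le c_h(1+\|N_n\|^2)$ for $n<\tau$. Indeed, by the Chernoff bound and the martingale Bernstein inequality, each bound fails with probability at most $C\exp(-c\Lambda^2)$. There are $O(h^{-4})$ intervals.

Summation by parts on stretches of length $\lceil1/\lambda\rceil$ gives, for $0<\lambda<1$ and $n\le\tau$,
$$
\Bigl|\sum_{k<n}(1-\lambda)^{n-1-k}d_k\Bigr|\lesssim c_h\Lambda^2\lambda^{-1/2}.\tag{11}
$$
Also $\Pi_n\nabla N_n(\zeta_n)=0$ almost surely, since its conditional covariance is zero. We call the intersection of these events the *good event*, and we work on it.

For $n<\tau$ we have $\ell_n\lesssim\bar\ell$. By (9), one step changes $\theta$ and $P$ by $o(1)$, so all the variables are also defined at $n=\tau$. Near $K$, the quantities $|\nabla E|$, $\sqrt E$ and $\operatorname{dist}(\cdot,\Gamma)$ are comparable. Using $(1+b)m_{n+1}-bm_n=g_n$ and Taylor's formula, we get for $n<\tau$
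$$
\begin{gathered}
|x_n|+|Y_n|\lesssim|z_n|,\qquad|g_n|+|z_{n+1}|\lesssim\ell_n,\qquad|\Delta P_n|\lesssim\delta\ell_n^2,\\
q_n=H_nx_n+\tfrac r2\nabla^3E(\zeta_n)[x_nx_n^\top]+O(r^2\ell_n^3),\qquad\Pi_nP_nx_n=\alpha b\,\Pi_nm_n,\\
q_{n+1}=q_n-\alpha H_nP_{n+1}^{-1}m_{n+1}+O(h\ell_n^2),\qquad w_{n+1}=w_n-hP_n^{-1}g_n+O(h\delta\ell_n^3),\\
|\Pi_n\xi_n|\lesssim r|z_n|\,\|N_n\|,\qquad\mathbb E[\xi_n\xi_n^\top\mid\mathcal F_n]=H_n+O(r|z_n|).
\end{gathered}\tag{12}
$$

### C.3 Energy and Tangential Increments

**Lemma C.1.** *Every interval $\mathcal I\subset[0,\tau)$ satisfies $S(\mathcal I)\lesssim|\mathcal I|+1/\delta$. If $a=0$, then $|z_n|=o(\bar\ell)$ for $n\le\tau$.*

*Proof.* Since $P_n$ is bounded, (8) gives $\sum_{\mathcal I}|g_n|^2\lesssim|\mathcal I|+1/\delta$. It also gives $\sum_{\mathcal I}|m_n|^2\lesssim\bar\ell^2+\sum_{\mathcal I}|g_n|^2$. If $a>0$, then $|q_n|\lesssim|g_n|+\|N_n\|$, and (10) finishes the proof.

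Let $a=0$ and put $W_n=E(w_n)/r^2\asymp|Y_n|^2$. We have $q_n=Y_n+O(\alpha|m_n|)$, and by (12)
$$
W_{n+1}-W_n=-\alpha Y_n^\top P_n^{-1}g_n+O(\alpha^2|g_n|^2+\alpha\delta\ell_n^4).
$$
Since $\alpha\to0$ and $\delta\bar\ell^4=o(\alpha)$, it follows that
$$
W_{n+1}\le(1-c\alpha^2)W_n+C\alpha^2\bigl(1+\|N_n\|^2+\alpha^2|m_n|^2\bigr)-\alpha s_hY_n^\top P_n^{-1}\xi_n.\tag{13}
$$
The last term is a martingale difference with $c_h\lesssim\alpha\bar\ell$. By (11),
$$
W_n\lesssim\Lambda^2+\alpha^2\bar\ell^2+\bar\ell\Lambda^2=o(\bar\ell^2).
$$
Also $|m_n|\lesssim\Lambda+\alpha\bar\ell=o(\bar\ell)$ by (8). This proves the second claim. Summing (13) over $\mathcal I$ gives
$$
\sum_{\mathcal I}W_n\lesssim\frac{\bar\ell^2}{\alpha^2}+|\mathcal I|+\frac1\delta+\frac{\bar\ell\Lambda^2}\alpha\sqrt{|\mathcal I|}\lesssim|\mathcal I|+\frac1\delta,
$$
because $\bar\ell^2\Lambda^4/\alpha^2\le2\Lambda^{10}/h\le1/\delta$. ∎

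**Lemma C.2.** *Let $J_n=D_w\pi(w_n,P_n)P_n^{-1}$ and $F_n=rG(\zeta_n,P_{n+1})\Delta P_nx_n$. For $n<\tau$,*
$$
\zeta_{n+1}-\zeta_n=-\tfrac{h^2}2G_n\nabla^3E(\zeta_n)[x_nx_n^\top]-hs_hJ_n\Pi_n\xi_n+F_n+o(h^2\ell_n^2).\tag{14}
$$
*Consequently, for $k\le n\le\tau$,*
$$
|\zeta_n-\zeta_k|\lesssim\bigl(1+\delta(n-k)\bigr)\bigl(h^2/\delta+r\bar\ell\Lambda^2\bigr).\tag{15}
$$

*Proof.* The recursion (8) gives the exact identity
$$
P_{n+1}(w_{n+1}-\zeta_n)=P_n(w_n-\zeta_n)+f_n,\qquad f_n=-hg_n+r\Delta P_nx_n.
$$
Therefore $\pi(w_{n+1}-P_{n+1}^{-1}\Pi_nf_n,\,P_{n+1})=\zeta_n$. Integrating $D_w\pi$ from this point to $w_{n+1}$ gives $\zeta_{n+1}-\zeta_n=\bar J_n\Pi_nf_n$, where
$$
\bar J_n=G(\zeta_n,P_{n+1})+O(r\ell_n),\qquad\bar J_n=J_n+O(h\ell_n+\delta\ell_n^2).
$$
By (12),
$$
\Pi_nf_n=-\tfrac{h^2}2\Pi_n\nabla^3E(\zeta_n)[x_nx_n^\top]-hs_h\Pi_n\xi_n+r\Pi_n\Delta P_nx_n+O(h^2r\ell_n^3).
$$
Use the second expansion of $\bar J_n$ on the noise term and the first on the other terms. The total error is $O\bigl(h^2\ell_n^2(r\ell_n+\delta\ell_n^2/\alpha^2)\bigr)$, and (9) gives (14).

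The noise term in (14) is a martingale difference with $c_h\lesssim hr\bar\ell$. Its sum over any interval is thus $O(r\bar\ell\Lambda^2)$. The other terms are $O((h^2+r\bar\ell\delta)\ell_n^2)$, so Lemma C.1 gives (15). ∎

## D. Control at the Edge of Stability

In this section $a>0$. Put $\vartheta=h^{2\eta}$ and $\mu_n=\alpha^2\lambda_{\max}(P_n^{-1}H_n)-2\kappa$. When $P$ and $H$ are frozen, a mode with eigenvalue $\lambda$ of $P^{-1}H$ has characteristic polynomial
$$
\chi_\lambda(t)=t^2-\bigl(1+\beta-(1-\beta)\alpha^2\lambda\bigr)t+\beta.
$$
Its roots lie in the open unit disc if $0<\alpha^2\lambda<2\kappa$. They are $-1$ and $-\beta$ if $\alpha^2\lambda=2\kappa$. Beyond that value, one root moves to the left of $-1$ monotonically, with derivative bounded away from zero.

The next proof adapts the two-trajectory argument that Jin et al. (2017) used for saddle points.

**Lemma D.1.** *After an event of probability $o(1)$ is removed from the good event, $\mu_n\le\vartheta$ for all $n\le\tau$.*

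*Proof.* Divide time into blocks $[k,k+n_1]$, where $n_1=\lceil\Lambda^2/\vartheta\rceil$ and $k$ is a multiple of $n_1$. Call a block *unstable* if $k<\tau$ and $\mu_k\ge\vartheta/2$. Call it *quiet* if $|z_j|\le h^{-3\eta}$ for $k\le j\le k+n_1$ and $\|N_j\|\le\Lambda$ for $k\le j<k+n_1$.

*Step 1: an unstable block is quiet with conditional probability at most $1-c$.* Condition on $\mathcal F_k$. Run a second trajectory, marked by primes, in which only $N_k$ is replaced by an independent copy. Given the later noise, the two trajectories are independent and identically distributed. By Jensen's inequality, it suffices to show that they are both quiet with probability at most $1-c$.

Suppose both are quiet. Throughout the block, both stay within $O(n_1h^{1-3\eta})$ of $\zeta_k$, and both preconditioners stay within $O(n_1\delta h^{-6\eta})$ of $P_k$. Put
$$
d_j=\bigl((\theta_j-\theta_j')/r,\ m_j-m_j'\bigr),\qquad v=\xi_k-\xi_k'.
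$$
For $j>k$ the trajectories use the same loss $E_j$, whose Hessian near them is $H_k+O(h^{1/2})$. Moreover,
$$
|P_{j+1}-P_{j+1}'|\lesssim\delta h^{-3\eta}\sum_{i=k}^j|g_i-g_i'|.
$$
Since $\eta\le1/80$, we obtain
$$
\begin{aligned}
d_{k+1}&=(1-\beta)s_h(-\alpha P_k^{-1}v,\ v)+O(h^{1/2}s_h|v|),\\
d_{j+1}&=\mathcal Bd_j+O\Bigl(h^{1/2}\max_{k<i\le j}|d_i|\Bigr)\qquad(j>k).
\end{aligned}
$$
Here $\mathcal B(x,m)=(x-\alpha P_k^{-1}m^+,m^+)$ with $m^+=\beta m+(1-\beta)\alpha H_kx$.

In a $P_k$-orthonormal eigenbasis of $P_k^{-1}H_k$, the map $\mathcal B$ splits into the blocks
$$
\begin{pmatrix}1-(1-\beta)\alpha^2\lambda&-\alpha\beta\\(1-\beta)\alpha\lambda&\beta\end{pmatrix},
$$
with characteristic polynomials $\chi_\lambda$. Its spectral radius $\varrho\ge1+c\vartheta$ comes from an eigenvalue $-\varrho$ in the block of a top eigenvector $u$. Triangularizing the blocks gives $|\mathcal B^j|\lesssim n_1\varrho^j$ for $j\le n_1$. As $n_1^2h^{1/2}\to0$, variation of constants gives $|d_{k+1+j}|\lesssim n_1\varrho^j|d_{k+1}|$.

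Let $l=(l_1,l_2)$ be a unit left eigenvector of the top block for $-\varrho$. It satisfies $\beta(-\alpha l_1+l_2)=-\varrho l_2$, so $-\alpha l_1+l_2\ne0$. By compactness this number is bounded away from zero. Applying $l$ to the recursion yields
$$
|d_{k+n_1}|\gtrsim\varrho^{\,n_1-1}s_h\bigl(c|u\cdot v|-Cn_1^2h^{1/2}\Lambda\bigr).
$$

Given $\mathcal F_k$, the variable $u\cdot v$ has variance $2u^\top H_ku+o(1)\ge c$ and a bounded fourth moment. By the Paley–Zygmund inequality, $|u\cdot v|\ge c$ with probability at least $c$. On that event, two quiet trajectories would have $|d_{k+n_1}|\gtrsim h^{k_0}\exp(c\Lambda^2)$. But quietness implies $|d_{k+n_1}|\lesssim n_1h^{-3\eta}$. This proves Step 1.

By a union bound, with probability $1-o(1)$ there is no run of $\lceil\Lambda^2\rceil$ consecutive blocks that are all unstable and quiet. We add this to the good event.

*Step 2: $\mu_n>\vartheta$ would force such a run.* By (8), $P_k\preceq\rho^{-(n-k)/2}P_n$ for $k\le n$. Together with (15) and (9), this gives $\mu_k\ge\vartheta/2$ whenever $0\le n-k\le c\vartheta/\delta$. This window does not reach $0$, because $\mu_0<0$.

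The window contains at least $ch^{4\eta}/(\delta\Lambda^2)$ blocks. By Lemma C.1, at most $Ch^{6\eta}/\delta$ of them are not quiet. Hence there is a run of at least $ch^{-2\eta}/\Lambda^2$ quiet unstable blocks, a contradiction. ∎

For $z=(q,m)$, put $q^\perp=(I-\Pi)q$ and
$$
\mathcal A_{\zeta,P}z=(q^\perp-\alpha HP^{-1}m^+,\ m^+),\qquad m^+=\beta m+(1-\beta)\alpha q^\perp.
$$
By (12),
$$
z_{n+1}=\mathcal A_{\zeta_n,P_{n+1}}z_n+O(\Lambda+h\ell_n^2).\tag{16}
$$

**Lemma D.2.** *$|z_\tau|\le\bar\ell$.*

*Proof.* Given $z=(q,m)$, let $u=P^{-1}m$ and let $x$ be any solution of $Hx=q^\perp$. Write $Z_h=2\kappa P-\alpha^2H$ and $|u|_P^2=u^\top Pu$. Define
$$
\mathcal E_1=\tfrac12x^\top H(x+\alpha u)+\tfrac\kappa4|u|_P^2,\qquad\mathcal E_2=\tfrac12x^\top Hx-\tfrac b2|u|_P^2.
$$
Under $\mathcal A$ we have $\alpha Hx=P((1+b)u^+-bu)$, and we may take $x^+=x-\alpha u^+$. Expanding gives
$$
\mathcal E_1^+-\mathcal E_1=-\tfrac14|u^++u|_P^2,\qquad\mathcal E_2^+-\mathcal E_2=\tfrac b2|u^++u|_P^2-\tfrac12(u^+)^\top Z_hu^+.
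$$
With $\bar x=x+\alpha u/2$ and a constant $k_1$, we also have
$$
k_1\mathcal E_1+\mathcal E_2=\tfrac{k_1+1}2\bar x^\top H\bar x-\tfrac\alpha2\bar x^\top Hu+\tfrac14|u|_P^2+\tfrac{k_1-1}8u^\top Z_hu.
$$
Fix a large $k_1\ge2b$, and put $\|z\|_{\zeta,P}^2=k_1\mathcal E_1+\mathcal E_2+|\Pi q|^2$. When $Z_h\succeq-\vartheta P$, this defines a norm that is uniformly equivalent to $|z|$, and $\mathcal A$ has norm at most $1+C\vartheta$ in it. The coefficients of the quadratic form are smooth in $(\zeta,P)$.

By (14) and (9), $|\zeta_{n+1}-\zeta_n|\lesssim h\bar\ell\le\vartheta$. Lemma D.1 and (16) now give
$$
\|z_{n+1}\|_{\zeta_{n+1},P_{n+1}}\le(1+C\vartheta+C\delta\ell_n^2)\,\|z_n\|_{\zeta_n,P_n}+C\Lambda.
$$
By Lemma C.1, the product of these factors over $\lceil1/\vartheta\rceil$ steps is bounded. So $|z_\tau|\lesssim|z_j|+\Lambda/\vartheta$ whenever $j\ge0$ and $0<\tau-j\le\lceil1/\vartheta\rceil$.

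Suppose $|z_\tau|>\bar\ell$. As $\Lambda/\vartheta=o(\bar\ell)$, we get $|z_j|\gtrsim\bar\ell$ for all these $j$. In particular $j=0$ is not among them. Their energy is then at least $c\bar\ell^2/\vartheta=ch^{-\eta}/\delta$, which contradicts Lemma C.1. ∎

## E. The Motion Caused by Changes of the Preconditioner

Our bound on a single term $F_n$ in (14) can be much larger than $h^2$. The next lemma shows that these terms cancel.

**Lemma E.1.** *$\sum_{n\in\mathcal I}F_n=o(1)$ for every interval $\mathcal I\subset[0,\tau)$.*

*Proof for $a>0$.* We use a Poincaré normal form. Put $y_n=\sqrt\delta\,z_n$, so that $|y_n|\lesssim h^{\eta/2}$. For $y=(q,m)$ define
$$
\begin{gathered}
P^+=\bigl(P^2+\alpha^2\operatorname{Diag}(q^\perp)^2\bigr)^{1/2},\qquad\Phi(y,P,\zeta)=(\mathcal A_{\zeta,P^+}y,\ P^+,\ \zeta),\\
f(y,P,\zeta)=G(\zeta,P^+)(P^+-P)(H+\Pi P)^{-1}(q+\alpha b\Pi m).
\end{gathered}
$$
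The matrix $H+\Pi P$ is invertible, since a vector in its kernel is both tangent and $P$-orthogonal to the tangent space. The function $f$ is smooth, odd in $y$, and $O(|y|^3)$.

Let $\epsilon_n=\Lambda+h\ell_n^2$. By (8) and (12), $|P_{n+1}-P^+|\lesssim\delta\ell_n\epsilon_n$ at $(y_n,P_n,\zeta_n)$. With (12), (14) and (16), this gives
$$
\begin{aligned}
F_n&=\tfrac r{\sqrt\delta}f(y_n,P_n,\zeta_n)+O(h\delta\ell_n^2\epsilon_n),\\
(y_{n+1},P_{n+1},\zeta_{n+1})&=\Phi(y_n,P_n,\zeta_n)+O(\sqrt\delta\,\epsilon_n).
\end{aligned}\tag{17}
$$
By (9), $h\delta\ell_n^2\epsilon_n=h^2\ell_n^2(\delta\Lambda/h+\delta\ell_n^2)=o(h^2\ell_n^2)$.

The eigenvalues of $\mathcal A_{\zeta,P}$ are among $0$, $\beta$, and the roots of $\chi_\lambda$ for the positive eigenvalues $\lambda$ of $P^{-1}H$. If $\alpha^2H\preceq2\kappa P$, each of them equals $-1$ or has modulus less than one. *No product of an odd number of them equals $1$.* Hence $\psi\mapsto\psi-\psi\circ\mathcal A$ is invertible on homogeneous polynomials of any fixed odd degree. By compactness, its inverse is smooth and bounded in a neighborhood of the set
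$$
\{(\zeta,P,\alpha):\zeta\in K,\ P\in\mathcal P,\ \alpha^2=a,\ aH\preceq2\kappa P\}.
$$
By Lemma D.1 the trajectory stays in this neighborhood.

Fix an odd $k\ge6/\eta$. If $\psi_j(y,P,\zeta)$ is homogeneous of odd degree $j$ in $y$, with smooth coefficients, then $\psi_j\circ\Phi$ is odd in $y$ and equals $\psi_j(\mathcal A_{\zeta,P}y,P,\zeta)+O(|y|^{j+2})$. We can therefore solve successively for the terms of $\psi=\psi_3+\psi_5+\dots+\psi_k$ so that
$$
f=\psi-\psi\circ\Phi+O(|y|^{k+1}).
$$
The remainder is $O(h^3)$ along the trajectory, and all first derivatives of $\psi$ are $O(|y|^2)$. By (17),
$$
F_n=\tfrac r{\sqrt\delta}\bigl[\psi(y_n,P_n,\zeta_n)-\psi(y_{n+1},P_{n+1},\zeta_{n+1})\bigr]+o(h^2\ell_n^2).
$$
The first part telescopes, and $r/\sqrt\delta\to0$. The second part sums to $o(1)$ by Lemma C.1.

*Proof for $a=0$.* Let $\tilde O$ hide powers of $\Lambda$. Put
$$
D_n=s_h^2\operatorname{Diag}H_n+e_hI-P_n^2,\qquad\Xi_n=\operatorname{Diag}(g_n)^2-\mathbb E[\operatorname{Diag}(g_n)^2\mid\mathcal F_n].
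$$
Then $P_{n+1}^2-P_n^2=\delta\bigl(D_n+\Xi_n+\tilde O(\alpha^2+r)\bigr)$. Solving this linear recursion and using (11) and (15) gives
$$
D_n=\tilde O\bigl(\rho^n+\sqrt\delta+\alpha^2+r+h^2/\delta\bigr).
$$
Consequently,
$$
F_n=\tfrac{r\delta}2G_nP_n^{-1}\Xi_nx_n+\tilde O\bigl(r\delta(\rho^n+\sqrt\delta+\alpha^2+r+h^2/\delta)\bigr).
$$
The first term is a martingale difference, and by (10) its sums are $\tilde O(r\delta/h)$. Since $r\alpha=h$ and $r^2\le2h$, the second term sums to $\tilde O(r+\delta/h)$ over $O(h^{-2})$ steps. Both bounds tend to zero. ∎

## F. Proof of Theorem 3.1

Put $L=h^{\eta/2}/\delta$. A *cell* is an interval $\mathcal I\subset[0,\tau)$ with $L\le S(\mathcal I)\le2L$. By (9),
$$
\bar\ell^2\Lambda^4/\alpha^2=o(L).\tag{18}
$$
Every interval in $[0,\tau)$ is therefore a union of cells and one remainder of energy less than $L$. On a cell, $P_n$ and $\zeta_n$ vary by $o(1)$.

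### F.1 Averaging over a Cell

**Lemma F.1.** *Take any sequence of outcomes in the good events and of cells, with $h\to0$, and write $S=S(\mathcal I)$. Pass to a subsequence along which*
$$
\zeta_n\to\zeta,\qquad P_n\to P,\qquad|\mathcal I|/S\to t,\qquad S^{-1}\sum_{\mathcal I}x_nx_n^\top\to X.
$$
*Then $Z=2\kappa P-aH(\zeta)\succeq0$, and $\Sigma=X+\frac12ts^2G$ satisfies $Z\Sigma=\kappa s^2tI$. The increment of $P_n^2$ over the cell is*
$$
-\delta S\bigl(P^2\Upsilon+o(1)\bigr),\tag{19}
$$
*with $\Upsilon$ as in Lemma B.2.*

*Proof.* The inequality $Z\succeq0$ is trivial for $a=0$ and follows from Lemma D.1 otherwise. Along a further subsequence, let $Q,M,D,\Omega$ be the limits of $S^{-1}\sum_{\mathcal I}$ applied to $q_nq_n^\top$, $m_nm_n^\top$, $q_nm_n^\top$ and $g_ng_n^\top$. By (10), (12) and (18),
$$
Q=HXH=H\Sigma H,\qquad\Omega=aQ+ts^2H.
$$
Summing the recursion for $P_n^2$ gives (19).

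Let $A=HP^{-1}$. Sum the increments of $m_nm_n^\top$ and of $q_nm_n^\top$ over the cell, and divide by $S$. The boundary and martingale terms vanish by (18). This leaves
$$
\kappa M=b\sqrt a\,(D+D^\top)+\Omega,\qquad D=\sqrt a\,\bigl(Q-(1+b)AM\bigr).\tag{20}
$$

Next, $A_n=\nabla^2E(w_n)P_n^{-1}$ is $\mathcal F_n$-measurable and tends to $A$. By (12),
$$
Y_{n+1}=Y_n-\alpha A_ng_n+O(\alpha h\ell_n^2+\alpha\delta\ell_n^3),\qquad Y_n=q_n-\alpha bAm_n+o(\ell_n).
$$
Sum the increments of $Y_nY_n^\top$ and divide by $\alpha^2S$. The remainders contribute $O(r\bar\ell+\delta\bar\ell^2/\alpha)=o(1)$. The boundary terms and the martingale terms $\alpha s_hA_n\xi_nY_n^\top$ again vanish by (18). We obtain
$$
AQ+QA^\top=A\bigl(b\sqrt a\,(D+D^\top)+\Omega\bigr)A^\top=\kappa AMA^\top.\tag{21}
$$
Eliminating $D$ from (20) gives
$$
\kappa M=\kappa aQ-ab(1+b)(AM+MA^\top)+ts^2H.\tag{22}
$$

Choose a $P$-orthonormal basis with $Hu_i=\lambda_iPu_i$. Write $M_{ij}=u_i^\top Mu_j$ and $X=\sum_{i,j}X_{ij}u_iu_j^\top$, so that $u_i^\top Qu_j=\lambda_i\lambda_jX_{ij}$.

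If $\lambda_i=0$, then (22) gives $M_{ii}=0$. The identity $\Pi_nP_nx_n=\alpha b\Pi_nm_n$ then gives $X_{ii}=0$. Since $X\succeq0$, its $i$th row and column vanish.

If $\lambda_i,\lambda_j>0$, then (21) gives $X_{ij}=\kappa M_{ij}/(\lambda_i+\lambda_j)$. Substitute this into (22) and use $\kappa^2=1+4b(1+b)$:
$$
\Bigl[\kappa-\frac{a\lambda_i\lambda_j}{\lambda_i+\lambda_j}+ab(1+b)\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\Bigr]M_{ij}=ts^2\lambda_i1_{i=j}.
$$
For $i=j$ the bracket is $\kappa-a\lambda_i/2$. Because $Z\succeq0$, the bracket is positive unless $a\lambda_i=a\lambda_j=2\kappa$. In all cases it follows that
$$
(2\kappa-a\lambda_i)X_{ij}=\kappa s^2t\,1_{i=j}.
$$
Finally, $G=\sum_{\lambda_i=0}u_iu_i^\top$ and $\sum_iu_iu_i^\top=P^{-1}$. Hence $Z\Sigma=\kappa s^2tI$. ∎

### F.2 Convergence of the Preconditioner

**Lemma F.2.** *We have $P_\tau\in\mathcal P$. If $\delta n_h\to\infty$, then $P_n=P^*(H_n)+o(1)$ for $n_h\le n\le\tau$.*

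*Proof.* Fix $\epsilon>0$. The function $\Psi-R$ is lower semicontinuous and vanishes only at $P=P^*$. So there is $c_\epsilon\in(0,1/2)$ such that $\Psi-R\ge2c_\epsilon$ on the part of $\mathcal P\times K$ where $V\ge\epsilon$.

Consider steps $k\le n\le\tau$ with $n-k\le\lceil1/\delta\rceil$. By (15), $\zeta_j=\zeta_k+o(1)$ between them. By (19), along a sequence as in Lemma F.1, the increment of $V(\cdot,\zeta_k)$ over a cell in $[k,n)$ is
$$
-\tfrac12\delta S\bigl(\langle\Upsilon,P-P^*\rangle+o(1)\bigr).
$$
By Lemma B.2, this is at most
$$
-c_\epsilon\delta\,\#\{j\in\mathcal I:V_j\ge\epsilon\}+o(\delta S).
$$
This bound is uniform over cells, since a violating sequence would have a subsequence as in Lemma F.1. Sum it over the cells in $[k,n)$ and use Lemma C.1. The remainder interval and the change from $\zeta_k$ to $\zeta_n$ each cost $o(1)$, so
$$
V_n\le V_k-c_\epsilon\delta\,\#\{j\in[k,n):V_j\ge\epsilon\}+o(1).\tag{23}
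$$

Divide time into stretches of length $\lceil1/\delta\rceil$. If $V_j\ge\epsilon$ throughout a stretch, then $V$ drops by at least $c_\epsilon/2$ over it. Otherwise, (23) applied from a step with $V_j<\epsilon$ shows that $V\le\epsilon+o(1)$ at its end. It follows that
$$
V_n\le\max\{V_0,\epsilon\}+o(1)\quad(n\le\tau),\qquad V_n\le\epsilon+o(1)\quad(C_\epsilon/\delta\le n\le\tau).
$$
Taking $\epsilon=1$ gives $P_\tau\in\mathcal P$. Letting $\epsilon\to0$ gives the second claim. ∎

### F.3 Identification of the Limit

By Lemmas C.1, D.2 and F.2, on the good event either $\tau\ge T/h^2$ or $\zeta_\tau\notin K$. By Lemmas C.1, C.2 and E.1, for $k\le n\le\tau$,
$$
\zeta_n-\zeta_k=-\frac{h^2}2\sum_{j=k}^{n-1}G_j\nabla^3E(\zeta_j)[x_jx_j^\top]+o(1).\tag{24}
$$
In particular, $|\zeta_n-\zeta_k|\le Ch^2(n-k)+o(1)$.

Take any sequence of outcomes in the good events with $h\to0$. By the Arzelà–Ascoli theorem, along a subsequence $h^2\tau\to T'\le T$, and the stopped paths $t\mapsto\zeta_{\lfloor t/h^2\rfloor\wedge\tau}$ converge uniformly to a Lipschitz curve $\zeta(\cdot)$ starting at $\zeta^0$.

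Let $n_h=\lceil1/(h\sqrt\delta)\rceil$, so that $\delta n_h\to\infty$ and $h^2n_h\to0$. Divide $[n_h,\tau)$ into windows $\mathcal W$ of length $n_h$. The first $n_h$ steps and any incomplete window contribute $o(1)$ to (24). On each window, $\zeta_n$ is constant up to $o(1)$, and $P_n=P^*(H_n)+o(1)$. With $G$ evaluated at the start of the window, put
$$
\Sigma_{\mathcal W}=\frac1{n_h}\sum_{n\in\mathcal W}x_nx_n^\top+\tfrac12s^2G.
$$
These matrices are positive semidefinite, and they are bounded by Lemma C.1. Sum the two conclusions of Lemma F.1 over the cells in $\mathcal W$. The total increment of $P_n^2$ is $O(1)=o(\delta n_h)$, so
$$
(2\kappa P^*-aH)\Sigma_{\mathcal W}=\kappa s^2I+o(1),\qquad(P^*)^2=eI+\operatorname{Diag}(aH\Sigma_{\mathcal W}H+s^2H)+o(1).
$$
Thus every limit point $(\zeta,\Sigma)$ of the pairs $(\zeta_n,\Sigma_{\mathcal W})$, $n\in\mathcal W$, satisfies $\Sigma\in\mathcal S(H(\zeta))$.

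The added term $\frac12s^2G$ exerts no tangential force. Indeed, for $u\in T_\zeta\Gamma$, the nonnegative function $\zeta'\mapsto u^\top H(\zeta')u$ on $\Gamma$ vanishes at $\zeta$. Its tangential gradient there is zero, so $G\nabla^3E[G]=0$.

Let $\mathcal V(\zeta)$ be the set of velocities allowed by (3). By (24), every difference quotient of $\zeta(\cdot)$ over $[t,t']\subset[0,T']$ lies in the closed convex hull of the sets $\mathcal V(\zeta(u))$, $u\in[t,t']$. By Lemma B.1, $\mathcal V$ is upper semicontinuous with compact convex values. Letting $t'\downarrow t$ gives $\dot\zeta(t)\in\mathcal V(\zeta(t))$ almost everywhere. So $\zeta(\cdot)$ solves (3) on $[0,T']$.

By hypothesis, $\zeta(T')$ lies in $K_0$, which is in the interior of $K$. Hence $\zeta_\tau\in K$ for small $h$, and therefore $\tau\ge T/h^2$. Also $|\theta_n-\zeta_n|\lesssim r\bar\ell\to0$.

We have shown that every sequence of outcomes in the good events has a subsequence along which the iterates converge uniformly to a solution of (3) on $[0,T]$. The good events have probability $1-o(1)$, so Theorem 3.1 follows. ∎
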